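\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On exponentiated barriers and the avoidance of spurious stationary points in tame constrained optimization}
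\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mirror descent and the Hessian barrier method have boundary equilibria that are not stationary points of the problem being solved. We show that, for tame problems, the choice of kernel alone can exclude them as limit points. Consider a locally Lipschitz objective on the intersection of a manifold with the closure of an open convex set, under the standard constraint qualification. Let $b$ be a positive $\cC^3$ barrier for the convex set with positive definite Hessian, and let all data be semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. For the kernel $\exp(\exp b)$, every limit point of every bounded trajectory of the interior subgradient flow is stationary. The same holds almost surely for bounded interior iterates of the stochastic Riemannian Hessian barrier and mirror descent methods, with bounded martingale noise and nonsummable steps of size $O(k^{-\gamma})$, $\gamma>0$. No complementarity condition, isolation condition or perturbation of the problem is needed. On a compact feasible set, $\exp(b^p)$ suffices for large $p$. Exponential growth cannot be dropped. We give one cubic polynomial on the $3\times3$ density matrices for which, with any Legendre kernel of size $O(\exp(\lambda_{\min}^{-\tau}))$, $\tau<1/12$, mirror descent has no stationary limit point from an open set of initial points.
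\end{abstract}

\section{Introduction}

This paper concerns the limit points of interior first-order methods for
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t. } x\in\overline C\cap\cM,
\end{equation}
where $f$ is locally Lipschitz, $C$ is open and convex, and $\cM$ is a manifold. A feasible point is \emph{stationary} if $0\in\partial f(x)+N_x\cM+N_{\overline C}(x)$. Given a Legendre kernel $\phi$ on $C$, Ding and Toh \cite{DT} introduced the differential inclusion
\begin{equation}\label{flow}
\dot x\in-{\rm P}_{T_x\cM}\nabla^2\phi(x)^{-1}\partial f(x),\qquad x(0)\in\cM\cap C,
\end{equation}
where the projection is taken in the metric $\nabla^2\phi(x)$. It extends the Hessian Riemannian flow of \cite{ABB}. Its discretizations include the Hessian barrier method \cite{BMSS} and mirror descent \cite{NY}.

The inverse metric degenerates on $\partial C$, so these methods have equilibria that are not stationary. Chen, Li and So \cite{CLS} call them \emph{spurious stationary points} and show that they can hold the iterates for any prescribed finite time. Ding and Toh single out the asymptotic question as open: does mirror descent reach true stationary points of general nonconvex constrained problems? Their answers need a complementarity condition or isolated boundary equilibria. Failing those, they perturb the problem. For the Euclidean stochastic subgradient method no such device is needed, since all limit points of bounded iterates are stationary on tame problems \cite{DDKL}.

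Later progress has relied on special kernels or on staying away from the boundary. Chen, Fan and So \cite{CFS} prove that bounded mirror flows and deterministic Bregman proximal iterates converge to stationary points of tame composite problems, for \emph{separable} kernels with closed domain. This does not cover semidefinite constraints, curved manifolds or noise. The last-iterate analysis of reshuffled mirror descent in \cite{QMZ} assumes that $\nabla\phi(x_k)$ is bounded, which rules out boundary limit points. In the negative direction, specially constructed kernels can prevent convergence \cite{BP,LW}, and a smooth non-tame objective can give entropic mirror descent some nonstationary limit points \cite{DT2}.

We show that the guarantee of \cite{DDKL} has a counterpart for \eqref{flow} and its stochastic discretizations, and that it depends on how fast the kernel grows. Let $b$ be an ordinary barrier and $\phi=\Psi\circ b$. Up to a scalar factor, the metric is
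\[
\nabla^2b+\frac{\Psi''(b)}{\Psi'(b)}\,\nabla b\,\nabla b^\top .
\]
If $\Psi''/\Psi'$ is large, the dynamics move much faster along the level sets of $b$ than across them. The critical values of $f$ on these level sets form finitely many branches. A trajectory that accumulates on the boundary ends up in a thin tube around one branch, and the tube is too thin to allow a passage near a nonstationary point.

Our contributions are as follows. In the first two, the data are definable in a polynomially bounded o-minimal structure, $b$ is a positive $\cC^3$ barrier with $\nabla^2b\succ0$, and the standard constraint qualification holds (Assumption \ref{as:data}).
\begin{enumerate}
\item For $\phi=\exp(\exp b)$, every limit point of every bounded trajectory of \eqref{flow} is stationary (Theorem \ref{thm:main}). This kernel does not depend on $f$ or $\cM$. If the feasible set is compact, $\phi=\exp(b^p)$ also works once $p$ is large in terms of the data.
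\item The same holds almost surely for bounded interior iterates of both stochastic algorithms of \cite{DT}, with nonsmooth $f$ and curved $\cM$. The noise is a bounded martingale difference sequence, and the steps are nonsummable and $O(k^{-\gamma})$ for some $\gamma>0$ (Theorem \ref{thm:alg}).
\item No kernel of moderate growth has this property in general. For one cubic on the $3\times3$ density matrices and every Legendre kernel of size $O(\exp(\lambda_{\min}^{-\tau}))$, $\tau<1/12$, an open set of initial points is attracted to a circle of spurious stationary points. Under noise this happens with probability as close to one as desired (Theorems \ref{thm:neg} and \ref{thm:negalg}). The class contains the von Neumann entropy, the log-determinant and all semialgebraic Legendre kernels.
\end{enumerate}
The positive results concern limit points and function values. We prove neither convergence to a single point nor a rate.

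Section 2 collects facts on definable functions and proves a quantitative chain rule. Section 3 introduces the kernels and studies their geometry. Section 4 proves the avoidance theorem and gives the counterexample. Section 5 treats the algorithms, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notations}

We write $\norm\cdot$ for the Euclidean or Frobenius norm and $\mathbb B(x,r)$ for a closed ball. For a closed ball $Q$, let $Q^+$ be the set of points within distance one of $Q$. The notation $A\lesssim B$ means $A=O(B)$. The Clarke subdifferential is $\partial f$, and
\[
\partial_\delta f(x)=\conv\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y).
\]
Since $\partial f$ is upper semicontinuous with compact convex values,
\begin{equation}\label{closed}
x_j\to x,\quad\delta_j\to0,\quad\partial_{\delta_j}f(x_j)\ni g_j\to g\qquad\Longrightarrow\qquad g\in\partial f(x).
\end{equation}
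A Legendre kernel on $C$ is a strictly convex $\phi\in\cC^1(C)$ with $\norm{\nabla\phi}\to\infty$ at $\partial C$. Its Bregman distance is $\mathcal D_\phi(y,x)=\phi(y)-\phi(x)-\inner{\nabla\phi(x),y-x}$.

\subsection{Definable functions}

Throughout, \emph{definable} means definable in a fixed polynomially bounded o-minimal structure on the real field. Semialgebraic sets and globally subanalytic sets are the main examples. We use monotonicity, cell decomposition and curve selection \cite{vdDM}, together with the following facts.
\begin{itemize}
\item[(D1)] A positive definable function of $s$ lies between $s^{-\nu}$ and $s^\nu$ for some $\nu$ and all large $s$. The corresponding statement holds as $s\downarrow0$.
\item[(D2)] Let $f:\R^n\to\R$ be locally Lipschitz and definable. There is a finite definable $\cC^1$ stratification of $\R^n$, compatible with any given definable set, such that on each stratum $S$ the function $f$ is $\cC^1$ and $\inner{g,d}=D(f|_S)(x)[d]$ for $x\in S$, $g\in\partial f(x)$, $d\in T_xS$ \cite{BDLS}. Consequently, for a definable $\cC^1$ submanifold $\mathcal N$, the set $\{f(x):x\in\mathcal N,\ \partial f(x)\cap N_x\mathcal N\ne\emptyset\}$ is finite.
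\item[(D3)] For such $f$ and any absolutely continuous curve $z$, for almost every $t$ we have $(f\circ z)'(t)=\inner{g,\dot z(t)}$ for all $g\in\partial f(z(t))$ \cite[Theorem 5.8]{DDKL}.
\end{itemize}

\subsection{A quantitative chain rule}

For the algorithms we need a version of (D3) that tolerates subgradients taken slightly off the curve, with a polynomial error. Neighborhoods of strata at separated scales have been used for related purposes in \cite{LS,CS}.

\begin{lemma}\label{le:chain}
Let $f$ be locally Lipschitz and definable, and let $Q$ be a closed ball. There is $\nu\ge1$ such that, for all small $\epsilon>0$, every $1$-Lipschitz curve $z:[0,T]\to Q$ admits a partition $0=t_0<\dots<t_m=T$ of mesh at most $\epsilon$ with
\[
\sum_i\big|f(z(t_{i+1}))-f(z(t_i))-\inner{g_i,z(t_{i+1})-z(t_i)}\big|\lesssim\epsilon(1+T)
\]
for all $g_i\in\conv\bigcup_{t\in[t_i,t_{i+1}]}\partial_{\epsilon^\nu}f(z(t))$. The constants depend only on $f$ and $Q$.
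\end{lemma}

\begin{proof}
Let $S_j$ be the union of the strata in (D2) of dimension at most $j$. These sets are closed, $S_{-1}=\emptyset$ and $S_n=\R^n$. We claim that for every $r>0$ there is $\delta>0$ such that
\begin{equation}\label{secant}
|f(y'')-f(y')-\inner{g,y''-y'}|\le r\norm{y''-y'}
\end{equation}
whenever $0\le j\le n$, $y'\in S_j\cap Q^+$, $\dist(y',S_{j-1})\ge r$, $y''\in S_j\cap\mathbb B(y',\delta)$ and $g\in\partial_\delta f(y')$. Otherwise, a subsequence of violating pairs converges to a point $y$ of a $j$-dimensional stratum $S$. Near $y$ the set $S_j$ coincides with $S$. Along a further subsequence the unit secants converge to some $d\in T_yS$, and the difference quotients of $f$ converge to $D(f|_S)(y)[d]$. This contradicts \eqref{closed} and (D2). The supremum of the admissible $\delta\le1$ is definable in $r$. By (D1) we may take $\delta=r^{\nu_0}$ for small $r$, with $\nu_0\ge1$.

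Put $r_{-1}=\epsilon$, and for $0\le j\le n$ put $\ell_j=\frac14(r_{j-1}/2)^{\nu_0}$ and $r_j=\epsilon\ell_j$. Choose $\nu$ with $\epsilon^\nu\le r_n$ for all small $\epsilon$. Call a time interval \emph{$j$-clear} if $\dist(z,S_{j-1})\ge r_{j-1}$ on it. We show by downward induction on $j$ that a $j$-clear interval of length $T$ has a partition of mesh at most $\epsilon$ with error $O(\epsilon T+r_j)$. No interval is $(n+1)$-clear, which starts the induction. Every interval is $0$-clear, so the case $j=0$ proves the lemma.

Cut a $j$-clear interval into at most $1+T/\ell_j$ windows of length at most $\ell_j$. A window on which $\dist(z,S_j)>r_j$ is $(j+1)$-clear. In any other window, let $t'\le t''$ be the first and last times at which $\dist(z,S_j)\le r_j$. The parts before $t'$ and after $t''$, if nontrivial, are $(j+1)$-clear. We partition all these $(j+1)$-clear intervals by induction and keep $[t',t'']$ as one piece.

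Let $y',y''\in S_j$ be nearest to $z(t'),z(t'')$. Then $\dist(y',S_{j-1})\ge r_{j-1}/2$. Both $y''$ and the $\epsilon^\nu$-neighborhood of $z([t',t''])$ lie within $\ell_j+2r_j\le(r_{j-1}/2)^{\nu_0}$ of $y'$. By \eqref{secant} and Lipschitz continuity, the error of this piece is $O(\epsilon(t''-t')+r_j)$. The total over all windows is $O(\epsilon T+r_j(1+T/\ell_j))=O(\epsilon T+r_j)$.
\end{proof}

\section{Interior flow with an exponentiated barrier}

\subsection{Basic properties of the kernel}

\begin{assumption}\label{as:data}
\begin{enumerate}
\item $f:\R^n\to\R$ is locally Lipschitz and definable, and $\cM$ is a closed definable $\cC^2$ submanifold of $\R^n$.
\item $b:C\to(0,\infty)$ is definable and $\cC^3$, $\nabla^2b\succ0$, and $b\to\infty$ at every point of $\partial C$.
\item $N_{\overline C}(x)\cap N_x\cM=\{0\}$ for all $x\in\cM\cap\partial C$.
\end{enumerate}
\end{assumption}

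The third condition is the standard constraint qualification. Without it, even a minimizer can fail to be stationary. For affine $\cM$ it follows from $\cM\cap C\ne\emptyset$.

\begin{example}
If $C=\{x:g_i(x)<0,\ i=1,\dots,m\}$ with convex definable $g_i\in\cC^3(\R^n)$, take $b=\norm x^2-\sum_i1/g_i$. If $C=\{x:\mathcal A(x)\succ0\}$ with $\mathcal A$ affine, take $b=\norm x^2+\tr\mathcal A(x)^{-1}$.
\end{example}

\begin{definition}\label{def:profile}
A function $\Psi\in\cC^3(0,\infty)$ with $\Psi',\Psi''>0$ is a \emph{profile of order} $p\ge1$ if $\kappa=\Psi''/\Psi'$ satisfies, on $[1,\infty)$,
\[
s^p\lesssim\kappa(s),\qquad|\kappa'(s)|\lesssim\kappa(s),\qquad\kappa(s)^j\lesssim\Psi'(s)\quad\text{for each }j\ge0.
\]
\end{definition}

The function $\exp(s^{p+1})$ is a profile of order $p$, with $\kappa=(p+1)s^p+p/s$. The function $\exp(\exp s)$ is a profile of every order, with $\kappa=1+e^s$.

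Until the end of Section 4.1, Assumption \ref{as:data} holds and $\phi=\Psi\circ b$ for a profile $\Psi$. We fix a closed ball $Q$ and put $\cK=\cM\cap\overline C\cap Q$. Note that $b$ is bounded away from zero on $C\cap Q^+$. We abbreviate $b(x)$ and $\kappa(b(x))$ to $b$ and $\kappa$, and write $O_*(A)$ for a quantity that is $O(\kappa^jA)$ for some fixed $j$. Define
\[
H(x)=\nabla^2b+\kappa\,\nabla b\,\nabla b^\top,\qquad B(x)={\rm P}_{T_x\cM}H(x)^{-1},\qquad W_x=N_x\cM+\R\nabla b(x).
\]
Then $\nabla^2\phi=\Psi'(b)H$, so \eqref{flow} reads $\Psi'(b)\dot x\in-B(x)\partial f(x)$.

\begin{lemma}\label{le:metric}
There is $q\ge1$, depending only on $b$ and $Q$, such that the following hold for every profile of order $q$, uniformly in $x\in\cK\cap C$.
\begin{enumerate}
\item[(i)] For a constant $c>0$, the ball $\mathbb B(x,c\,b(x)^{-q})$ lies in $C$. On this ball $|b-b(x)|\le1$, and $(\nabla^2b)^{-1}$ and the first three derivatives of $b$ are $O(b(x)^q)$. On its intersection with $\cM$, the map $B$ is $O_*(1)$-Lipschitz.
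\item[(ii)] For $g\in\R^n$ and $D=\inner{g,B(x)g}$,
\begin{align}
\norm{Bg}&\lesssim b^q\sqrt D,&|\inner{\nabla b,Bg}|&\le\kappa^{-1/2}\sqrt D\lesssim\norm g,\label{speed}\\
\dist(g,W_x)&\lesssim b^q\sqrt D,&\dist(g,N_x\cM)&=O_*(\sqrt D).\label{resid}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $\{y\in C\cap Q^+:b(y)\le s\}$ are compact. By (D1), the maxima over them of $\norm{(\nabla^2b)^{-1}}$ and of $\norm{\nabla^jb}$, $j\le3$, are $O(s^q)$ for some $q$. Hence $b$ changes by at most one along a segment of length $c\,b(x)^{-q}$ from $x$, and the segment cannot reach $\partial C$. The orthogonal projector $\Pi$ onto $T_x\cM$ is Lipschitz on compact subsets of $\cM$, and $B=(\Pi H\Pi+I-\Pi)^{-1}-(I-\Pi)$. This gives (i) and $\norm B\lesssim b^q$.

The vector $Bg\in T_x\cM$ satisfies $\inner{HBg,d}=\inner{g,d}$ for $d\in T_x\cM$. Thus
\[
D=\inner{\nabla^2b\,Bg,Bg}+\kappa\inner{\nabla b,Bg}^2.
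\]
Together with $D\lesssim b^q\norm g^2$, this proves \eqref{speed}. For a unit vector $d\in T_x\cM$, Cauchy--Schwarz gives $\inner{g,d}\le\sqrt D\,\inner{Hd,d}^{1/2}$. Here $\inner{Hd,d}=O_*(1)$. If also $d\perp\nabla b$, then $\inner{Hd,d}=\inner{\nabla^2b\,d,d}\lesssim b^q$. This proves \eqref{resid}.
\end{proof}

The first bound in \eqref{resid} does not involve $\kappa$, while the second bound in \eqref{speed} improves with $\kappa$. This is the separation of speeds described in the introduction.

\subsection{Asymptotic trajectories}

The next definition covers both the flow and the algorithms. It is a quantitative form of the perturbed solutions of \cite{BHS}. On an interval $[t,t']$, we write $\Delta x$, $\Delta b$ and $\Delta f$ for the increments of $x(\cdot)$, $b(x(\cdot))$ and $f(x(\cdot))$.

\begin{definition}\label{def:AT}
A continuous curve $x:[0,\infty)\to\cK\cap C$ is an \emph{asymptotic trajectory} if there is a positive nonincreasing function $\varepsilon$ with
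\begin{equation}\label{small}
\lim_{t\to\infty}\ \varepsilon(t)\max_{u\in[t,t+1]}\kappa(b(x(u)))^j=0\qquad\text{for every }j\ge0,
\end{equation}
such that for all large $t$ and all $t'\in[t,t+1]$ there is a measurable $g(u)\in\partial_{\varepsilon(t)}f(x(u))$ with
\begin{equation}\label{AT}
\begin{gathered}
\Delta f\le-\int_t^{t'}\inner{g,Bg}\,du+\varepsilon(t),\qquad
|\Delta b|\le\int_t^{t'}|\inner{\nabla b,Bg}|\,du+\varepsilon(t),\\
\norm{\Delta x}\le\int_t^{t'}\norm{Bg}\,du+\varepsilon(t).
\end{gathered}
\end{equation}
Here $B$ and $\nabla b$ are evaluated at $x(u)$.
\end{definition}

\begin{proposition}\label{prop:flow}
Let $\Psi$ have order $q$. Every trajectory of \eqref{flow} on $[0,\infty)$ that stays in $Q$ is a time change of an asymptotic trajectory.
\end{proposition}

\begin{proof}
In the time $\sigma=\int dt/\Psi'(b)$ we have $dx/d\sigma=-Bg$ for a measurable $g\in\partial f(x)$. By \eqref{speed}, $db/d\sigma$ is bounded. If $\sigma$ stayed bounded, so would $b$, and then the integral defining $\sigma$ would diverge. So $\sigma\to\infty$. By (D3), \eqref{AT} holds without error terms, and we may take $\varepsilon(\sigma)=\exp(-\sigma-\max_{[0,\sigma+1]}\kappa)$.
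\end{proof}

\subsection{Critical points on the level sets of the barrier}

Define
\[
\Sigma=\{x\in\cK\cap C:\partial f(x)\cap W_x\ne\emptyset\},\qquad
A_\nu=\{x\in\cK\cap C:\dist(x,\Sigma)\ge b(x)^{-\nu}\},\quad\nu\in\mathbb N .
\]
These sets are definable and do not depend on $\Psi$.

\begin{lemma}\label{le:sigma}
\begin{enumerate}
\item[(i)] There are finitely many bounded definable $\cC^1$ functions $c_i$ on an interval $[s_0,\infty)$ such that every $x\in\Sigma$ with $b(x)\ge s_0$ satisfies $f(x)=c_i(b(x))$ for some $i$. Moreover $c_i'\to0$ at infinity.
\item[(ii)] For each $\nu$ there is an integer $\nu'\ge\nu$ such that, for $x\in A_\nu$ with $b(x)$ large and $\delta=b(x)^{-\nu'}$, every $g\in\partial_\delta f(x)$ satisfies $\dist(g,W_x)\ge\delta$.
\item[(iii)] If $\bar x\in\cK\cap\partial C$ is not stationary, then $f<f(\bar x)$ at all points of $\Sigma$ near $\bar x$.
\end{enumerate}
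\end{lemma}

\begin{proof}
Let $C\ni x_j\to\bar x\in\partial C$. For $y\in C$ we have $\inner{\nabla b(x_j),y-x_j}\le b(y)-b(x_j)<0$ for large $j$. Therefore
\begin{equation}\label{normal}
\mu_j\ge0,\quad\mu_j\nabla b(x_j)\to w\qquad\Longrightarrow\qquad w\in N_{\overline C}(\bar x).
\end{equation}
By the constraint qualification and compactness, $\nabla b(x)\notin N_x\cM$ for $x\in\cK\cap C$ with $b(x)$ large. Near such a point, the level set of $b$ in $\cM$ is a manifold with normal space $W_x$, and $W_x$ is continuous in $x$.

(i) By (D2), $f(\Sigma\cap\{b=s\})$ is finite for large $s$. Apply cell decomposition to the planar set $\{(b(x),f(x)):x\in\Sigma\}$. Each derivative $c_i'$ has a limit in $[-\infty,\infty]$, which is zero because $c_i$ is bounded.

(ii) For large $s$, the set $A_\nu\cap\{b=s\}$ is compact and disjoint from $\Sigma$. By \eqref{closed}, the required inequality holds on it for some $\delta>0$, and then for all smaller $\delta$. Apply (D1) to the supremum of the admissible $\delta\le1$.

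(iii) Suppose not. Curve selection gives a definable $\cC^1$ curve $z(u)\in\Sigma$ with $f(z(u))\ge f(\bar x)$ and $z(u)\to\bar x$ as $u\downarrow0$. By monotonicity, $(f\circ z)'\ge0$ and $(b\circ z)'<0$ for small $u$. At each $u$ there are $g\in\partial f(z)$ and $\mu\in\R$ with $g+\mu\nabla b(z)\in N_z\cM$. Pairing with $z'$ and using (D3) gives $(f\circ z)'+\mu(b\circ z)'=0$ for almost every $u$, so $\mu\ge0$.

Let $u\downarrow0$ through such values. The vectors $\mu\nabla b(z)$ stay bounded, since otherwise normalization and \eqref{normal} would give a unit vector in $N_{\overline C}(\bar x)\cap N_{\bar x}\cM$. Passing to a subsequential limit and using \eqref{normal} again shows that $\bar x$ is stationary.
\end{proof}

\section{Avoidance of and attraction to spurious stationary points}

\subsection{Avoidance under exponentiated barriers}

The proof below confines the trajectory by means of finitely many branches of critical values. This is in the spirit of the asymptotic critical values used for the gradient conjecture in \cite{KMP}.

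\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:data} holds and let $Q$ be a closed ball. There is $p_0\ge q$, depending only on $f,\cM,b$ and $Q$, with the following property. If $\phi=\Psi\circ b$ for a profile of order $p_0$, then along every asymptotic trajectory in $Q$ the values of $f$ converge and all limit points are stationary.

In particular, this holds for every bounded trajectory of \eqref{flow} when $\phi=\exp(\exp b)$. If $\overline C\cap\cM$ is compact, it holds for every trajectory when $\phi=\exp(b^p)$ with $p$ large.
\end{theorem}

\begin{proof}
We fix the exponents first, taking $q$ to be an integer. Add to the functions $c_i$ of Lemma \ref{le:sigma} the constants $\lim_{s\to\infty}c_i(s)$, and delete repeated germs at infinity. By (D1) there is an integer $\nu_1\ge q$ with
\begin{equation}\label{sep}
s^{\nu_1}|c_i(s)-c_j(s)|\to\infty\qquad(i\ne j).
\end{equation}
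This remains true if any further constant is added to the list, because such a constant differs from all the limits. With $\nu'$ as in Lemma \ref{le:sigma}(ii), write $\hat\nu=\nu'+2q+1$, and set
\[
\nu_2=\nu_1+1,\qquad\nu_3=\hat\nu_2+1,\qquad\nu_4=\nu_3+q+1,\qquad p_0=2\hat\nu_4 .
\]
Let $x(\cdot)$ be an asymptotic trajectory and write $D=\inner{g,Bg}$. To use \eqref{AT} on a long interval, we cut it into unit windows and one final shorter window. Since $b\lesssim\kappa$, \eqref{small} also holds with $b$ in place of $\kappa$.

\medskip\noindent\emph{Step 1: the values converge.}
By (D2), the set $V=\{f(x):x\in\cK,\ \partial f(x)\cap N_x\cM\ne\emptyset\}$ is finite. Apply the argument of Lemma \ref{le:sigma}(ii) to the compact sets $\{x\in\cK:\dist(f(x),V)\ge r\}$. It gives $\nu_0\ge1$ such that, for small $r$, we have $\dist(g,N_x\cM)\ge r^{\nu_0}$ on this set for all $g\in\partial_{r^{\nu_0}}f(x)$.

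Put $r(t)=\varepsilon(t)^{1/(4\nu_0)}$. On a window that starts at a large time $u$ and on which $\dist(f,V)\ge r(u)$, \eqref{resid} and \eqref{small} give $D\ge\varepsilon(u)$. Hence $\Delta f\le0$ if the window has unit length, and $\Delta f\le\varepsilon(u)$ in any case. It follows that after a large time $t$, the function $f(x(\cdot))$ cannot cross upward an interval that is longer than $\varepsilon(t)$ and at distance at least $r(t)$ from $V$. Thus
\[
f(x(t'))\le f(x(t))+2|V|r(t)+(|V|+1)\varepsilon(t)\qquad(t'\ge t).
\]
So $f(x(t))$ converges to some $f^*$. Letting $t'\to\infty$ and using \eqref{small}, we get
\begin{equation}\label{lower}
f(x(t))\ge f^*-b(x(t))^{-\nu_1}\qquad\text{for large }t.
\end{equation}
Add the constant $f^*$ to the list $(c_i)$ if it is absent, and call it $c_0$.

\medskip\noindent\emph{Step 2: limit points in $C$ are stationary.}
Suppose $\bar x\in C$ is a nonstationary limit point. By \eqref{closed} and \eqref{resid}, at large times $D$ is bounded below by a positive constant on a small ball around $\bar x$, and $\norm{Bg}$ is bounded there. Each late visit to the ball of half the radius is followed by a stay of fixed duration in the full ball. During that stay $f$ drops by a fixed amount, which contradicts Step 1.

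\medskip\noindent\emph{Step 3: away from $\Sigma$, the level of $b$ hardly changes.}
Let $\nu\in\{\nu_2,\nu_4\}$. There is $s_1\ge1$ such that, if $t$ is large and $x(\cdot)$ stays in $A_\nu\cap\{b\ge s_1\}$ on an interval $[t,t']$ of any length, then for some $J\ge0$
\begin{equation}\label{passage}
\Delta f\le-\tfrac12J+\varepsilon(t),\qquad|\Delta b|\le\tfrac14J+\varepsilon(t),\qquad\norm{\Delta x}\le J\max_{[t,t']}b^{\hat\nu}+\varepsilon(t).
\end{equation}
Indeed, on a window starting at $u$ we have $\varepsilon(u)\le b^{-\nu'}$. Lemma \ref{le:sigma}(ii) and \eqref{resid} then give $\sqrt D\gtrsim b^{-\nu'-q}$. Since $\kappa^{-1/2}\lesssim b^{-\hat\nu}$, \eqref{speed} and \eqref{small} give, for large $s_1$ and $t$,
\[
\norm{Bg}\le\tfrac12b^{\hat\nu}D,\qquad|\inner{\nabla b,Bg}|\le\tfrac18D,\qquad\varepsilon(u)\le\tfrac18D .
\]
Summing \eqref{AT} over the windows proves \eqref{passage} with $J=\int_t^{t'}D$.

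We record two consequences, the second for any $1$-Lipschitz function $c$:
\begin{equation}\label{conseq}
|\Delta b|\le\tfrac12|\Delta f|+2\varepsilon(t),\qquad\Delta\big(f-c(b)\big)\le-\tfrac14J+2\varepsilon(t).
\end{equation}
For the rest of the proof, suppose that $\bar x\in\partial C$ is a limit point. Then $b(x(\cdot))$ is unbounded. By \eqref{conseq}, the curve cannot remain in $A_\nu\cap\{b\ge s_1\}$ for all large times.

\medskip\noindent\emph{Step 4: the curve ends in one thin tube.}
Choose $s_2\ge\max\{s_0+1,s_1\}$ so large that:
\begin{enumerate}
\item[(a)] $|c_i(s)-c_j(s)|\ge4s^{-\nu_3}$ for $i\ne j$ and $s\ge s_2$;
\item[(b)] $c_i(s)+\lambda s^{-\nu_3}$ is $1$-Lipschitz on $[s_2,\infty)$ for all $i$ and $|\lambda|\le2$;
\item[(c)] if $x\in\cK\cap C$, $b\ge s_2$ and $|f-c_i(b)|\ge b^{-\nu_3}$ for all $i$, then $x\in A_{\nu_4}$.
\end{enumerate}
Property (c) can be arranged by Lemma \ref{le:sigma}(i), because $f-c_i(b)$ is $O(b^q)$-Lipschitz on the ball of Lemma \ref{le:metric}(i) and $\nu_4=\nu_3+q+1$. Define the continuous functions
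\[
\beta(t)=\max\{b(x(t)),s_2\},\qquad U_i(t)=\beta(t)^{\nu_3}\big(f(x(t))-c_i(\beta(t))\big).
\]
Call $t$ \emph{free} if $|U_i(t)|\ge1$ for all $i$. If $t$ is large and $b(x(t))\le s_2$, then $|U_0(t)|<1$ because $f\to f^*$. So at large free times $b>s_2$ and $x(t)\in A_{\nu_4}$. By Step 3 there are arbitrarily large times that are not free. Hence for some fixed $i$ we have $|U_i|<1$ at arbitrarily large times.

We claim that at large times $U_i$ cannot cross $[\lambda,\lambda+1]$ upward for $\lambda\in\{-2,1\}$. Suppose that $U_i(t)=\lambda$, $U_i(t')=\lambda+1$, and $U_i\in[\lambda,\lambda+1]$ on $[t,t']$. By (a), all times in $[t,t']$ are free. With $c(s)=c_i(s)+(\lambda+1)s^{-\nu_3}$, the quantity $f-c(b)$ rises from $-b(x(t))^{-\nu_3}$ to $0$. Then \eqref{conseq} gives $b(x(t))^{-\nu_3}\le2\varepsilon(t)$, contrary to \eqref{small}.

After a late visit to $(-1,1)$, therefore, $U_i$ cannot reach $2$. It cannot reach $-2$ either, since it could then never return to $(-1,1)$. We conclude that
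\begin{equation}\label{tube}
|U_i(t)|<2\qquad\text{for all large }t.
\end{equation}

\medskip\noindent\emph{Step 5: a passage near a nonstationary point does not fit in the tube.}
Suppose $\bar x$ is not stationary, and note that $f(\bar x)=f^*$. For small $\rho>0$, the barrier is uniformly large on $\mathbb B(\bar x,\rho)\cap C$. We claim that, for such $\rho$ and large $t$,
\[
x(t)\in\mathbb B(\bar x,\rho)\quad\Longrightarrow\quad x(t)\in A_{\nu_2}.
\]
Otherwise some $y\in\Sigma$ satisfies $\norm{y-x(t)}<b^{-\nu_2}$, where $b=b(x(t))$. Then $|b(y)-b|\le1$ by Lemma \ref{le:metric}(i), and $f(y)<f^*$ by Lemma \ref{le:sigma}(iii). So $y$ lies on a branch other than $c_0$, and \eqref{sep} gives $f(y)\le f^*-2b^{-\nu_1}$. By \eqref{lower}, $f(x(t))-f(y)\ge b^{-\nu_1}$. This contradicts the Lipschitz continuity of $f$, since $\nu_2=\nu_1+1$ and $b$ is large.

Choose $t_j\to\infty$ with $x(t_j)\to\bar x$, so that $b_j=b(x(t_j))\to\infty$. By Step 3 the curve reaches the boundary of $\mathbb B(\bar x,\rho)$ at a first time $t_j'>t_j$. By \eqref{conseq} and Step 1, $|b-b_j|\le1$ on $[t_j,t_j']$ for large $j$. On this interval $\norm{\Delta x}\ge\rho/2$, so \eqref{passage} gives $J\gtrsim b_j^{-\hat\nu_2}$. By \eqref{conseq} and \eqref{small}, $f-c_i(b)$ drops by at least a constant multiple of $b_j^{-\hat\nu_2}$. But \eqref{tube} bounds this drop by $O(b_j^{-\nu_3})=O(b_j^{-\hat\nu_2-1})$. This is impossible for large $j$, so $\bar x$ is stationary.

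The assertions about \eqref{flow} follow from Proposition \ref{prop:flow}.
\end{proof}

\subsection{Attraction under kernels of moderate growth}

Let $C=\mathbb S^3_{++}$ and $\cM=\{X\in\mathbb S^3:\tr X=1\}$. The feasible set $\mathcal X$ is the set of real $3\times3$ density matrices. Put $\gap(Y,X)=\inner{Y,X}-\lambda_{\min}(Y)$. A point $X\in\mathcal X$ is stationary exactly when $\gap(\nabla f(X),X)=0$. Consider the cubic polynomial
\begin{equation}\label{cubic}
f(X)=\tfrac13\big(\tfrac12-X_{33}\big)^3+\inner{\chi+2e_3\times\chi,\,X\chi},\qquad\chi=e_3-Xe_3,
\end{equation}
and the circle $\Gamma=\{vv^\top:\norm v=1,\ v_3^2=\frac12\}$.

For a latitude $a$ and a longitude $\theta$, let $r=\cos a$, $\zeta=\sin a$, $h=\frac12-\zeta^2$, and
\[
v=(r\cos\theta,r\sin\theta,\zeta),\quad u=(-\sin\theta,\cos\theta,0),\quad w=(-\zeta\cos\theta,-\zeta\sin\theta,r).
\]
This frame is orthonormal, and $e_3=\zeta v+rw$. At $X=vv^\top$ we have $\chi=rw$ and $\chi+2e_3\times\chi=rw-2\zeta ru$. Both vectors lie in $\ker X$, so
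\begin{equation}\label{grad}
\nabla f(vv^\top)=-h^2e_3e_3^\top+r^2ww^\top-\zeta r^2(uw^\top+wu^\top).
\end{equation}
On $\Gamma$ this matrix annihilates $v$ and has the further eigenvalues $(1\pm\sqrt3)/4$. So every point of $\Gamma$ is spurious: $\nabla f(X)X=0$ holds, but $\gap(\nabla f(X),X)=(\sqrt3-1)/4$.

In logarithmic time, mirror descent is a perturbed best response dynamics; this viewpoint comes from \cite{HSV}. The next lemma concerns such dynamics and does not involve a kernel.

\begin{lemma}\label{le:trap}
Let $\beta>12$. For all large $s$ there are nonempty open sets $\cT(s)\subset\mathbb S^3$, invariant under adding multiples of $I$ and uniformly bounded modulo $I$, with the following property. Let $s_1$ be large, let $Z$ be locally Lipschitz on $[s_1,\infty)$ with $Z(s_1)\in\cT(s_1)$, and let $X(s)\in\mathcal X$ satisfy
\begin{equation}\label{BR}
Z'=\nabla f(X)-Z\quad\text{a.e.},\qquad\gap(Z(s),X(s))\le s^{-\beta}\quad\text{for all }s\ge s_1.
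\end{equation}
Then the set of limit points of $X(\cdot)$ is $\Gamma$.
\end{lemma}

\begin{proof}
Consider matrices $Z$ with a simple least eigenvalue $\lambda$ whose eigenvector $v$ has latitude $a\in(0,\pi/4)$. Put $S=Z-\lambda I$, $m_1=u^\top Su$, $m_2=u^\top Sw$, $m_3=w^\top Sw$ and $d=m_1m_3-m_2^2$. Define $y_1,y_2,y_3$ by
\begin{equation}\label{blowup}
m_2=-\frac{h^2y_1}{\sqrt8},\qquad d=\frac{h^4y_2}4,\qquad m_3=\frac{y_3}2,\qquad\text{so that}\quad m_1=h^4\,\frac{2y_2+y_1^2}{4y_3}.
\end{equation}
Then $(\lambda,\theta,h,y_1,y_2,y_3)$, with $0<h<\frac12$ and $y_2,y_3>0$, are smooth local coordinates. Let $L=(y_1-1)^2-(y_1-1)(y_2-1)+(y_2-1)^2$. For a small constant $\varrho>0$, define
\[
\cT(s)=\{Z:\ s<1/h<2s,\ \ L<\varrho^2,\ \ |y_3-1|<\varrho^2\}.
\]
We compute while $Z(s)\in\cT(s)$. All $o(\cdot)$ terms refer to $s\to\infty$ and are uniform.

The second eigenvalue of $S$ is at least $d/(m_1+m_3)\gtrsim h^4$. Therefore
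\begin{equation}\label{rankone}
\norm{X-vv^\top}^2\le2(1-v^\top Xv)\lesssim h^{-4}\gap(Z,X)=o(h^8).
\end{equation}
So $G=\nabla f(X)$ equals \eqref{grad} up to $o(h^4)$. From $\lambda'=v^\top Z'v$ we get $S'=G-(v^\top Gv)I-S$. The frame satisfies
\[
v'=r\theta'u+a'w,\qquad u'=\theta'(\zeta w-rv),\qquad w'=-\zeta\theta'u-a'v .
\]
Differentiating $Sv=0$ gives
\[
m_1r\theta'+m_2a'=o(h^4),\qquad m_2r\theta'+m_3a'=h^2\zeta r+o(h^4).
\]
We solve this system using \eqref{blowup}, $h'=-2\zeta ra'$ and $\zeta,r=2^{-1/2}+O(h)$:
\begin{equation}\label{slow}
\theta'=\frac{y_1}{y_2}+o(1),\qquad\Big(\frac1h\Big)'=\frac{2y_2+y_1^2}{2y_2y_3}+o(1).
\end{equation}
In particular $h'=O(h^2)$. Differentiating the $m_i$ gives, up to errors $o(h^4)$,
\begin{align*}
m_1'&=h^2\zeta^2-m_1+2\zeta\theta'm_2,\\
m_2'&=-\zeta r^2-m_2+\zeta\theta'(m_3-m_1),\\
m_3'&=r^2+h^2(\zeta^2-r^2)-m_3-2\zeta\theta'm_2 .
\end{align*}
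The terms with $\theta'$ cancel in $d'$, leaving $d'=h^2\zeta^2m_3+2\zeta r^2m_2+O(h^4)$. In the variables \eqref{blowup} these equations become
\[
h^2y_1'=1-\frac{y_1y_3}{y_2}+o(1),\qquad h^2y_2'=y_3-y_1+o(1),\qquad y_3'=1-y_3+o(1).
\]
On $\cT(s)$, the first two right-hand sides are $y_2-y_1$ and $1-y_1$ up to $O(\varrho^2)+o(1)$. Substituting them into $L'$ gives
\[
h^2L'=-L+O(\varrho^3)+o(1).
\]
Fix $\varrho$ small and then take $s_1$ large. Then $L$ decreases where $L\ge\varrho^2/2$, and $|y_3-1|$ decreases where $|y_3-1|\ge\varrho^2/2$. By \eqref{slow}, $(1/h)'\in[\frac54,\frac74]$ and $\theta'\ge\frac12$. So none of the inequalities defining $\cT(s)$ can fail at a first time, and $Z(s)\in\cT(s)$ for all $s\ge s_1$. Thus $h\to0$ and $\theta\to\infty$ continuously. The claim follows from \eqref{rankone}.
\end{proof}

We say that a Legendre kernel on $\mathbb S^3_{++}$ has \emph{moderate growth} if, for some $\tau\in(0,\frac1{12})$,
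\begin{equation}\label{moderate}
\phi(X)\lesssim\exp\big(\lambda_{\min}(X)^{-\tau}\big)\qquad(X\in\cM\cap C).
\end{equation}
Neither orthogonal invariance nor definability is required. Definable kernels satisfy \eqref{moderate} by (D1), and so do $\tr(X\log X)$ and $-\log\det X$.

\begin{theorem}\label{thm:neg}
Let $f$ be the cubic \eqref{cubic}, and let $\phi\in\cC^2$ be a Legendre kernel of moderate growth with $\nabla^2\phi\succ0$. There is a nonempty open subset of $\cM\cap C$ from which every trajectory of \eqref{flow} has limit set $\Gamma$. These trajectories have no stationary limit point.
\end{theorem}

\begin{proof}
For $Y\in\mathbb S^3$, the function $\inner{Y,\cdot}+\phi$ has a unique minimizer $\mathcal Q(Y)$ on $\cM\cap C$, because $\phi$ is Legendre. It is characterized by $Y+\nabla\phi(\mathcal Q(Y))\in\R I$. Let $\norm Y\lesssim t$ with $t$ large, and let $v$ be a unit eigenvector for $\lambda_{\min}(Y)$. Compare $\mathcal Q(Y)$ with $(1-3\delta)vv^\top+\delta I$, where $\delta=(\frac12\log t)^{-1/\tau}$. Since $\phi$ is bounded below on $\cM\cap C$, \eqref{moderate} gives
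\begin{equation}\label{soft}
\gap(Y,\mathcal Q(Y))\lesssim\delta\norm Y+\exp(\delta^{-\tau})\lesssim t(\log t)^{-1/\tau}.
\end{equation}
Fix $\beta\in(12,1/\tau)$. For large $T$, let
\[
\mathcal U_T=\{X_0\in\cM\cap C:-\nabla\phi(X_0)/T\in\cT(\log T)\}.
\]
This set is open in $\cM$ and contains $\mathcal Q(T\,\cT(\log T))$. For $X_0\in\mathcal U_T$, choose $Y_0\in-\nabla\phi(X_0)+\R I$ with $\norm{Y_0}\lesssim T$. Start the clock at $T$ and put $Y(t)=Y_0+\int_T^t\nabla f(X)$. The flow satisfies $\frac d{dt}\nabla\phi(X)+\nabla f(X)\in\R I$, so $X(t)=\mathcal Q(Y(t))$. Also $\norm{Y(t)}\lesssim t$, uniformly in $T$. By \eqref{soft}, for large $T$ the pair $Z(s)=e^{-s}Y(e^s)$, $X(e^s)$ satisfies \eqref{BR} on $[\log T,\infty)$. Apply Lemma \ref{le:trap}.
\end{proof}

\begin{remark}
Both behaviors occur within one family of kernels. The cubic \eqref{cubic} satisfies Assumption \ref{as:data} with $b=\tr X^{-1}$. Cauchy--Schwarz gives $\nabla b\,\nabla b^\top\preceq\frac b2\nabla^2b$, so $\phi_p=\exp((\tr X^{-1})^p)$ has a positive definite Hessian for every $p>0$. For $p<1/12$, an open set of trajectories has no stationary limit point. For large $p$, every trajectory has only stationary limit points.
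\end{remark}

\section{Iterative algorithms}

The two algorithms of \cite{DT} have the form $x_{k+1}={\rm R}_{x_k}(v_k)$ with $x_0\in\cM\cap C$, where ${\rm R}$ is a retraction, $d_k\in\partial f(x_k)$, and
\begin{align}
v_k&=-\eta_k{\rm P}_{T_{x_k}\cM}\nabla^2\phi(x_k)^{-1}(d_k+\xi_k),\tag{HB}\label{HB}\\
v_k&=\argmin_{v\in T_{x_k}\cM}\big\{\eta_k\inner{d_k+\xi_k,v}+\mathcal D_\phi(x_k+v,x_k)\big\}.\tag{MD}\label{MD}
\end{align}
For affine $\cM$ and ${\rm R}_x(v)=x+v$, these are the Hessian barrier method and mirror descent.

\begin{assumption}\label{as:alg}
\begin{enumerate}
\item The steps $\eta_k>0$ are deterministic, $\sum_k\eta_k=\infty$, and $\eta_k=O(k^{-\gamma})$ for some $\gamma>0$.
\item For a filtration $(\cF_k)$, the vectors $x_k,d_k$ are $\cF_k$-measurable, $\xi_k$ is $\cF_{k+1}$-measurable, $\mathbb E[\xi_k|\cF_k]=0$, and $\norm{\xi_k}$ is bounded by a deterministic constant.
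\item ${\rm R}:T\cM\to\cM$ is continuous, and ${\rm R}_x(v)=x+v+O(\norm v^2)$ as $v\to0$, locally uniformly in $x$.
\end{enumerate}
\end{assumption}

Thus ${\rm R}$ is an ordinary retraction of $\cM$ and need not take $C$ into account.

\subsection{Stationarity under exponentiated barriers}

We return to the setting of Section 3, with a profile of order $p_0$, and suppose that Assumption \ref{as:alg} holds. Define the effective steps and times
\[
\alpha_k=\frac{\eta_k}{\Psi'(b(x_k))},\qquad\sigma_k=\sum_{j<k}\alpha_j .
\]
By Definition \ref{def:profile}, every quantity that is $O_*(\alpha_k)$ at $x_k$ is $O(\eta_k)$. The next lemma supplies the approximation property that \cite{DT} has to assume for general mirror descent.

\begin{lemma}\label{le:step}
There is $\bar\eta>0$ such that the following holds for both algorithms. If $x_k\in\cK\cap C$ and $\eta_k\le\bar\eta$, then $v_k$ is well defined, $v_k=O_*(\alpha_k)$, the arc ${\rm R}_{x_k}([0,1]v_k)$ lies in $C$, and
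\begin{equation}\label{step}
x_{k+1}=x_k-\alpha_kB(x_k)(d_k+\xi_k)+O_*(\alpha_k^2),\qquad|b(x_{k+1})-b(x_k)|\lesssim\alpha_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $g=d_k+\xi_k$, and evaluate $b,\kappa,\Psi',H,B$ at $x_k$. Consider the ball around $x_k$ of radius $c\,b^{-q}/\kappa$, with $c$ small. The barrier varies by $O(1/\kappa)$ on it. Since $(\log\Psi')'=\kappa$ and $|\kappa'|\lesssim\kappa$, both $\Psi'$ and $\kappa$ vary there by bounded factors. Hence $\lambda_{\min}(\nabla^2\phi)\gtrsim\Psi'b^{-q}$ and $\nabla^3\phi=O_*(\Psi')$ on this ball. Any displacement of size $O_*(\alpha_k)$ stays in the ball when $\bar\eta$ is small.

For \eqref{HB} we have $v_k=-\alpha_kBg$. The convex objective in \eqref{MD} vanishes at $0$ and is positive on the sphere whose radius is a large constant times $\alpha_kb^q$. So its minimizer exists and is $O(\alpha_kb^q)$. Dividing the optimality condition by $\Psi'$ gives
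\[
\alpha_kg+Hv_k+O_*(\norm{v_k}^2)\in N_{x_k}\cM,
\]
and applying $B$ gives $v_k=-\alpha_kBg+O_*(\alpha_k^2)$. In both cases the retraction adds $O(\norm{v_k}^2)$. Finally, $b(x_{k+1})-b(x_k)=-\alpha_k\inner{\nabla b,Bg}+O_*(\alpha_k^2)$, which is $O(\alpha_k)$ by \eqref{speed}.
\end{proof}

Let $\mathcal E_Q$ be the event that all iterates are defined and lie in $C\cap Q$. After discarding finitely many iterates, we may assume that $\eta_k\le\bar\eta$. On $\mathcal E_Q$ define the continuous interpolation
\[
x(t)={\rm R}_{x_k}\Big(\frac{t-\sigma_k}{\alpha_k}\,v_k\Big),\qquad t\in[\sigma_k,\sigma_{k+1}].
\]
For large $t$ it lies in $Q^+$. We therefore take $q$, $p_0$ and Definition \ref{def:AT} for the ball $Q^+$.

\begin{lemma}\label{le:interp}
Almost surely on $\mathcal E_Q$, a tail of $x(\cdot)$ is an asymptotic trajectory.
\end{lemma}

\begin{proof}
\emph{Growth of the barrier.} If $\sum\alpha_k<\infty$, then $b(x_k)$ is bounded by \eqref{step}. Then $\alpha_k\gtrsim\eta_k$, a contradiction. So $\sigma_k\to\infty$. For every $j$, \eqref{step} gives
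\[
\kappa(b(x_{k+1}))^j-\kappa(b(x_k))^j\lesssim\kappa(b(x_k))^j\alpha_k\lesssim\eta_k .
\]
Hence $\kappa(b(x_k))^j\lesssim k$ for every $j$, that is, $\kappa(b(x_k))=k^{o(1)}$. The barrier changes by $O(1)$ on $[\sigma_k,\sigma_k+2]$. So every factor $O_*(1)$ is at most $k^{o(1)}$ on this interval.

\emph{Noise.} For each $k$, consider the martingale with increments $\alpha_iB(x_i)\xi_i$, $i\ge k$. Stop it once $\sigma_i>\sigma_k+2$ or an iterate has left $C\cap Q$. The increments have predictable bounds $O(\alpha_ib(x_i)^q)$. Since $\alpha_ib(x_i)^{2q}\lesssim\eta_i$, the squares of these bounds sum to $O(k^{-\gamma})$, with a deterministic constant. By the maximal Azuma--Hoeffding inequality, the martingale exceeds $k^{-\gamma/3}$ in norm with probability at most $2n\exp(-ck^{\gamma/3})$. By Borel--Cantelli, almost surely this happens for only finitely many $k$.

\emph{Averaging.} Let $t\in[\sigma_k,\sigma_{k+1})$ with $k$ large, and let $t'\in[t,t+1]$. Put $d(u)=d_i$ on $[\sigma_i,\sigma_{i+1})$, and
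\[
z(u)=x(t)-\int_t^uB(x(u'))\,d(u')\,du' .
\]
Lemma \ref{le:metric}(i), \eqref{step} and the noise bound give
\[
\norm{z(u)-x(u)}\le k^{-\gamma/4},\qquad\norm{z(u)-x_i}\le k^{-\gamma/4}\qquad\big(u\in[t,t']\cap[\sigma_i,\sigma_{i+1})\big).
\]
The curve $z$ is $\Lambda$-Lipschitz with $1\le\Lambda\le k^{o(1)}$. Let $\nu$ be the exponent of Lemma \ref{le:chain} for $Q^+$, and set $\epsilon=k^{-\gamma/(4\nu)}$. Apply that lemma after rescaling time by $\Lambda$. We obtain a partition of $[t,t']$ on whose pieces $z$ moves by at most $\epsilon$.

Let $g(u)$ be the mean of $d(\cdot)$ over the piece containing $u$. These means are admissible in Lemma \ref{le:chain}, and $g(u)\in\partial_{3\epsilon}f(x(u))$. Hence
\[
f(z(t'))-f(z(t))=-\int_t^{t'}\inner{g,Bd}\,du+O(\epsilon k^{o(1)}).
\]
Similarly, the increment of $z$ is $-\int Bd\,du$, and that of $b(z)$ is $-\int\inner{\nabla b,Bd}\,du+O(\epsilon k^{o(1)})$. On each piece $g$ is constant, $d-g$ has mean zero, and $B(x(\cdot))$ and $\nabla b(x(\cdot))$ oscillate by at most $\epsilon k^{o(1)}$. So we may replace $d$ by $g$ in all three integrals, and $z$ by $x$ at the endpoints, at a cost of $\epsilon k^{o(1)}$. This proves \eqref{AT} with $\varepsilon(t)=k^{-\gamma/(8\nu)}$. Condition \eqref{small} holds because $\kappa\le k^{o(1)}$ on $[t,t+1]$.
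\end{proof}

\begin{theorem}\label{thm:alg}
Suppose Assumptions \ref{as:data} and \ref{as:alg} hold, and let $\{x_k\}$ be generated by \eqref{HB} or \eqref{MD}.
\begin{enumerate}
\item Let $\phi=\exp(\exp b)$. Almost surely on the event that the iterates are defined, lie in $C$ and are bounded, $f(x_k)$ converges and every limit point of $\{x_k\}$ is a stationary point of \eqref{prob}.
\item Let $\overline C\cap\cM$ be compact, and let $\phi=\exp(\exp b)$, or $\phi=\exp(b^p)$ with $p$ large in terms of $f,\cM,b$. If $\sup_k\eta_k$ is small enough, then from every $x_0\in\cM\cap C$ the iterates stay in $\cM\cap C$ and the same conclusions hold almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply Lemma \ref{le:interp} and Theorem \ref{thm:main} to the balls of integer radius about the origin. For the second, take a ball containing the feasible set. By Lemma \ref{le:step}, the event $\mathcal E_Q$ then holds surely.
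\end{proof}

\begin{remark}
The proof gives $b(x_k)=k^{o(1)}$. By Lemma \ref{le:metric}(i), the iterates approach $\partial C$ more slowly than any power of $k$. Theorem \ref{thm:alg} is an asymptotic guarantee, and it is consistent with the finite-time trapping in \cite{CLS}.
\end{remark}

\subsection{Failure under kernels of moderate growth}

The counterexample of Section 4.2 survives discretization and noise.

\begin{theorem}\label{thm:negalg}
Let $f$ be the cubic \eqref{cubic} on $\mathcal X$, let $\phi$ be a Legendre kernel of moderate growth, and let ${\rm R}_X(V)=X+V$. Suppose the steps are deterministic, positive, bounded and nonsummable, and the noise satisfies Assumption \ref{as:alg}.2. For each $\pi\in(0,1)$ there is a nonempty open subset of $\cM\cap C$ from which the iterates of \eqref{MD} have limit set $\Gamma$ with probability at least $1-\pi$. Without noise, this holds surely.

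The same is true for \eqref{HB} with $\phi=-\log\det$, if also $\sum_k\eta_k^2<\infty$ and $\sup_k\eta_k$ is small.
\end{theorem}

\begin{proof}
Take $X_0\in\mathcal U_T$ and $Y_0$ as in the proof of Theorem \ref{thm:neg}. Put $t_k=T+\sum_{j<k}\eta_j$ and $X(t)=X_k$ on $[t_k,t_{k+1})$, and let
\[
Y(t)=Y_0+\int_T^t\nabla f(X(u))\,du,\qquad E_k=\sum_{j<k}\eta_j\xi_j .
\]
Then \eqref{MD} gives $X_k=\mathcal Q(Y(t_k)+E_k)$. The H\'ajek--R\'enyi--Chow inequality yields
\[
\mathbb P\big(\norm{E_k}>t_k^{3/4}\text{ for some }k\big)\lesssim\sum_k\eta_k^2\,t_{k+1}^{-3/2}\lesssim T^{-1/2}.
\]
The function $\gap(\cdot,X)$ is $2$-Lipschitz. So, outside this event, \eqref{soft} gives
\[
\gap(Y(t),X(t))\lesssim t(\log t)^{-1/\tau}+t^{3/4}\qquad(t\ge T).
\]
For large $T$, Lemma \ref{le:trap} applies to $Z(s)=e^{-s}Y(e^s)$ as before.

For $\phi=-\log\det$, the step \eqref{HB} is $X_{k+1}=X_k-\eta_kX_kG_kX_k$. Here $G_k=\nabla f(X_k)+\xi_k-\mu_kI$, and $\mu_k=\inner{X_k^2,\nabla f(X_k)+\xi_k}/\tr X_k^2$ is uniformly bounded. If $\eta_k\norm{G_k}\le\frac12$, then $X_{k+1}\succ0$ and
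\[
X_{k+1}^{-1}=X_k^{-1}+\eta_kG_k+\eta_k^2\,G_kX_k^{1/2}\big(I-\eta_kX_k^{1/2}G_kX_k^{1/2}\big)^{-1}X_k^{1/2}G_k .
\]
Since $-\nabla\phi(X)=X^{-1}$, this is the mirror descent recursion with an extra term $O(\eta_k^2)$. It adds a bounded quantity to $E_k$, and the argument is unchanged.
\end{proof}

\section{Conclusion}

For definable problems satisfying the standard constraint qualification, exponentiating a definable barrier strongly enough removes all spurious limit points of the bounded trajectories of the interior subgradient flow. The same is true almost surely for the bounded iterates of its two stochastic discretizations, under polynomially decaying steps and bounded martingale noise. The objective may be nonsmooth, the manifold curved, and the stationary points degenerate and nonisolated. The usual kernels on the semidefinite cone do not have this property, even for a cubic objective. Three questions remain open: the least admissible exponent in $\exp(b^p)$, convergence to a single point, and whether adaptive steps can give the same guarantee with a polynomial rate.

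\begin{thebibliography}{99}
\bibitem{ABB} F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.}, 43:477--501, 2004.
\bibitem{BHS} M. Bena\"im, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18:556--572, 2007.
\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
\bibitem{BMSS} I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. \emph{SIAM J. Optim.}, 29:2100--2127, 2019.
\bibitem{CFS} H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
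\bibitem{CLS} H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.
\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.
\bibitem{DT} K. Ding and K.-C. Toh. On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem. arXiv:2507.15264, 2025.
\bibitem{DT2} K. Ding and K.-C. Toh. Non-KKT accumulation in entropic mirror descent. Preprint, 2026. Cited from memory and not used in any proof.
\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
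\bibitem{HSV} J. Hofbauer, S. Sorin, and Y. Viossat. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.}, 34:263--269, 2009.
\bibitem{KMP} K. Kurdyka, T. Mostowski, and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.}, 152:763--792, 2000.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
\bibitem{LW} W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{QMZ} J. Qiu, L. Mei, and J. Zhang. Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning. arXiv:2603.16042, 2026.
\end{thebibliography}

\end{document}
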